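# A TIGHT $m^{2/3}$ LAW FOR HIGH-DIMENSIONAL ZEROTH-ORDER OPTIMIZATION WITH $m$ SEPARATELY EVALUATED CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many function values are needed to find an $\epsilon$-stationary point of a smooth nonconvex objective in $n$ variables under $m$ smooth convex black-box constraints. Each query returns the exact value of one function, and the feasibility and complementarity tolerances are of order $\epsilon^2$. Let $L_f$ be the curvature of the objective, $\kappa L_f$ the curvature of the constraints weighted by a Slater multiplier bound, and $\Delta$ the initial gap. For $1\le\kappa\le m\le n$, we give a randomized primal-dual method that uses $\mathcal O(nm\log 2\kappa+nm^{2/3}\kappa^{1/3}L_f\Delta\epsilon^{-2})$ values, with no constraint qualification beyond Slater's. We prove a matching lower bound for all randomized algorithms when $m\ge5$, $L_f\Delta\epsilon^{-2}\gtrsim m^{1/3}$, and $n$ exceeds $m^{2/3}\kappa^{1/3}+L_f\Delta\epsilon^{-2}$ by a logarithmic factor. In this regime the query complexity is determined up to an absolute constant.

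*Index Terms*— Zeroth-Order Optimization, Nonconvex Constrained Optimization, Primal-Dual Method, Query Complexity

## 1. INTRODUCTION

Zeroth-order constrained optimization (ZOCO) concerns problems whose objective and constraints can be evaluated but not differentiated. Following Dong et al. [1], we consider

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

with a known compact convex set $\mathcal X\subset\mathbb R^n$, a possibly nonconvex $f$, and convex $h_i$. As in [2, 3], one *query* returns the value of one of the $m+1$ functions at one point. This is the natural cost when each constraint requires its own simulation or experiment.

ZO-SPLM [1] builds on the smoothed proximal Lagrangian method [4]. Its stated guarantee is $\mathcal O(\epsilon^{-2})$ iterations, each with order $n^2$ evaluations of the Lagrangian, under Slater's condition and linear independence of the active constraints (LICQ). ZO-ConEX [2] allows noisy values, and its bound carries the factor $(m+1)n$. DSZOG [3] samples the constraints, at a slower rate in $\epsilon$. One can also insert finite differences into a level-constrained method [5], or into a proximal point scheme with the accelerated solver of [6]. Both then estimate the whole Jacobian at every step. Table 1 compares these costs.

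For $m=0$, Xia and Yuan [7] proved that $\Omega(n\epsilon^{-2})$ exact values are necessary in high dimension. For an average of $m$ smooth functions, the optimal number of component gradients is $\Theta(m+\sqrt m\,\epsilon^{-2})$ [8, 9]. The exponent $2/3$ of earlier finite-sum methods [10, 11] is therefore suboptimal there. The same exponent appears in upper bounds for compositions with an averaged inner map [12]. Sampling the constraints, or the terms of a maximum, is known to help in convex problems [13, 14].

These works leave open how much $m$ black-box constraints must cost in (1). Our contributions are: 1) a method, ZO-VRPLM, that keeps the $\epsilon^{-2}$ rate while estimating only $\mathcal O(m^{2/3}\kappa^{1/3})$ constraint gradients per proximal step on average, for $1\le\kappa\le m\le n$; and 2) a matching lower bound for all randomized algorithms, in the high-dimensional regime of Theorem 2 and for the stationarity notion of Definition 1. In that regime the exponent $2/3$ is optimal for constraints, although it is not for finite sums.

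**Table 1:** Function values needed for (1), with $1\le\kappa\le m\le n$ and $\mathcal T=L_f\Delta/\epsilon^2\gtrsim m^{1/3}$.

| Method | Conditions | Queries |
|---|---|---|
| ZO-SPLM [1], as stated | Slater, LICQ | $\mathcal O(mn^2\epsilon^{-2})$ |
| Finite differences in [5] | Slater | $\mathcal O(nm\kappa\mathcal T)$ |
| Finite differences, proximal point, [6] | Slater | $\tilde{\mathcal O}(nm\kappa^{1/2}\mathcal T)$ |
| **Theorem 1** | Slater | $\mathcal O(nm^{2/3}\kappa^{1/3}\mathcal T)$ |
| **Theorem 2** | Slater, $m\ge5$, large $n$ | $\Omega(nm^{2/3}\kappa^{1/3}\mathcal T)$ |

## 2. THE ZO-VRPLM ALGORITHM

Fix a dual bound $B>0$. Put $H_0=0$ and $H_i=Bh_i$, and define

$$H(x):=\max_{0\le i\le m}H_i(x),\qquad F(x):=f(x)+H(x).$$

Let $\Sigma$ be the probability simplex on $\{0,\dots,m\}$. We write $\widehat\nabla\phi(x)$ for the coordinatewise forward-difference gradient with step $r$. It costs $n+1$ queries, and its error is at most $\sqrt n\,Lr/2$ when $\nabla\phi$ is $L$-Lipschitz.

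We do not use the error bound (5) of [1] for random directions, which omits a term. For a linear function with gradient $g$, the estimator with $k$ spherical directions has mean squared error $(n-1)\|g\|^2/k$ for every $r$.

For a center $z\in\mathcal X$, define

$$\psi_z(x):=f(z)+\langle\widehat\nabla f(z),x-z\rangle+L_f\|x-z\|^2,\qquad P_z:=\psi_z+H.$$

Algorithm 1 approximately minimizes $P_z$ over $\mathcal X$. It stores the gradients $a_i=\widehat\nabla H_i(\bar x)$ at a *snapshot* $\bar x$, computed once per snapshot. Its proximal Lagrangian combines these old gradients with current values:

$$\mathcal L_s(x;\lambda):=\psi_z(x)+\sum_{i=0}^m\lambda_i\big[H_i(x^s)+\langle a_i,x-x^s\rangle\big]+\frac{\|x-x^s\|^2}{2\eta}.\tag{2}$$

A single gradient, sampled according to the multiplier, then corrects the step. The correction is the control variate of SVRG [15]. The final pull toward $\bar x$ adapts the negative momentum of Katyusha [16]. Here it also controls the constraints that are never sampled.

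> **Algorithm 1** Primal-dual solver $\mathrm{PD}(z,x^0,\bar x)$
>
> For $s=0,\dots,N-1$:
> 1. Query $h_1(x^s),\dots,h_m(x^s)$ and find a saddle point $(\tilde x^s,\lambda^s)$ of $\mathcal L_s$ on $\mathcal X\times\Sigma$.
> 2. Draw $i\sim\lambda^s$ and set $\zeta^s=\widehat\nabla H_i(x^s)-a_i$.
> 3. Set $x^{s+1}=\Pi_{\mathcal X}(\tilde x^s-\eta\zeta^s)$.
>
> Return $\tau\bar x+\frac{1-\tau}N\sum_s\tilde x^s$.

> **Algorithm 2** Zeroth-Order Variance-Reduced Proximal Lagrangian Method (ZO-VRPLM)
>
> 1. For $t=0,\dots,T-1$, set $z^{t+1}=\mathrm{PD}(z^t,z^t,z^{q\lfloor t/q\rfloor})$.
> 2. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$ and set $z=v=z^{t^*}$. Repeat $v\leftarrow\mathrm{PD}(z,v,v)$ a total of $J$ times.
> 3. Put $U_0=0$ and, for $i\ge1$, $U_i(x)=H_i(v)+\langle\widehat\nabla H_i(v),x-v\rangle+\frac L2\|x-v\|^2+\omega D$.
> 4. Find a saddle point $(x,\lambda)$ of $\psi_z(x)+\sum_i\lambda_iU_i(x)+\frac L2\|x-v\|^2$ on $\mathcal X\times\Sigma$. Return $x$ and $y=B(\lambda_1,\dots,\lambda_m)$.

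The parameters are specified in Section 3. The saddle-point problems are explicit and convex-concave, and solving them uses no queries. We do not count their arithmetic cost.

## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions and $\epsilon$-Stationarity

Let $D>0$ be the diameter of $\mathcal X$, let $G=\max_{\mathcal X}\|\nabla f\|$, and let $f^*$ be the optimal value of (1).

**Assumption 1.** *On $\mathbb R^n$, the gradient $\nabla f$ is $L_f$-Lipschitz, and each $h_i$ is convex with an $L_h$-Lipschitz gradient.*

**Assumption 2.** *There are $\hat x\in\mathcal X$ and $\Delta_0>0$ with $h_i(\hat x)\le-\Delta_0$ for all $i$. The constants $B,\Delta$ and the initial point $z^0\in\mathcal X$ satisfy*

$$B\ge(G+2\epsilon)D/\Delta_0,\qquad F(z^0)-f^*\le\Delta.$$

Algorithms know $\mathcal X,z^0,L_f,L_h,B,\Delta$ and $\epsilon$. Throughout,

$$L:=BL_h,\qquad\kappa:=L/L_f,\qquad\mathcal T:=L_f\Delta/\epsilon^2.$$

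Enlarging $L_h$ if necessary, we take $\kappa\ge1$.

**Definition 1** ($\epsilon$-stationarity). *A point $x\in\mathcal X$ is $\epsilon$-stationary if some $y\in\mathbb R_+^m$ satisfies*

$$\operatorname{dist}\Big(0,\nabla f(x)+\sum_iy_i\nabla h_i(x)+N_{\mathcal X}(x)\Big)\le\epsilon,\qquad B\max_ih_i(x)\le\frac{\epsilon^2}{L_f},\qquad|\langle y,h(x)\rangle|\le\frac{\epsilon^2}{L_f}.$$

**Remark 1.** In [1], all three tolerances equal $\epsilon$. Ours are stricter for small $\epsilon$, and they correspond to the usual projected-gradient measure. Let $x^+$ be the projection of $x-\nabla f(x)/L_f$ onto the feasible set. If $x$ is feasible and $\epsilon$-stationary, convexity gives

$$L_f\|x-x^+\|^2\le\langle\nabla f(x),x-x^+\rangle\le\epsilon\|x-x^+\|+\epsilon^2/L_f,$$

so $L_f\|x-x^+\|\le2\epsilon$. Conversely, if $L_f\|x-x^+\|\le\epsilon/2$, the KKT conditions of the projection show that $x^+$ is $\epsilon$-stationary.

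### 3.2. Main Convergence Result

Let $\nu=\min\{m,n\}$ and choose

$$q=\lceil(\nu/\kappa)^{1/3}\rceil,\quad\tau=\frac1{8q^2},\quad\eta=\frac\tau{6L},\quad N=\lceil96\kappa q^2\rceil,\quad J=\lceil\log_2\kappa\rceil,$$

$$T=q\Big\lceil\frac{3600\,\mathcal T}q\Big\rceil,\qquad\omega=\min\Big\{\frac\epsilon{20},\,LD,\,\frac{\epsilon^2}{20400LD}\Big\},\qquad r=\frac\omega{L\sqrt n}.$$

Every estimated gradient of $f$ or $H_i$ then has error at most $\omega$. Write $P_z^*=\min_{\mathcal X}P_z$.

**Lemma 1** (Inner contraction). *Under Assumption 1, for any $z,x^0,\bar x\in\mathcal X$, the output $x^+$ of Algorithm 1 satisfies*

$$\mathbb E[P_z(x^+)-P_z^*]\le\tfrac14\big(P_z(x^0)-P_z^*\big)+2\tau\big(P_z(\bar x)-P_z^*\big)+\tfrac{\tau L_f}4\|\bar x-x^0\|^2+3\omega D.$$

The snapshot enters only with weight $\tau\asymp q^{-2}$, so it can be reused for $q$ proximal steps.

**Lemma 2** (Potential descent). *Under Assumptions 1 and 2, the gaps $\gamma_t:=F(z^t)-P_{z^t}^*\ge0$ satisfy*

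$$\frac1T\sum_{t<T}\mathbb E\gamma_t\le\frac83\Big(\frac\Delta T+5\omega D\Big).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $1\le\kappa\le\nu$. With probability at least $2/3$, ZO-VRPLM returns a feasible $\epsilon$-stationary point together with its multiplier. It makes $\mathcal O(n(\mathcal T+q))$ objective queries and*

$$\mathcal O\big(nm\log2\kappa+nm(\kappa/\nu)^{1/3}\mathcal T\big)$$

*queries in total, with absolute constants. For $m\le n$, the total is $\mathcal O(nm\log2\kappa+nm^{2/3}\kappa^{1/3}\mathcal T)$.*

The proof has three steps, carried out in Appendices A and B.

1. **Descent:** By Lemma 2, the gap at $z^{t^*}$ is of order $\epsilon^2/L_f$ in expectation.
2. **Refinement:** By Lemma 1, the $J$ further calls reduce it to order $\epsilon^2/L$.
3. **Certificate:** The last step yields a multiplier, and Slater's condition forces feasibility.

## 4. A MATCHING LOWER BOUND

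An algorithm may now choose each function and each query point in $\mathbb R^n$ adaptively and at random. It may output any point, and it need not output a multiplier.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Suppose $m\ge5$, $1\le\kappa\le m$, and*

$$\mathcal T\ge C(m/\kappa)^{1/3},\qquad n\ge C\big(m^{2/3}\kappa^{1/3}+\mathcal T\big)\log(nm).\tag{3}$$

*Consider any algorithm that finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. In the worst case it makes at least $c_0\,nm^{2/3}\kappa^{1/3}\mathcal T$ queries.*

Since $\log2\kappa=\mathcal O(\kappa^{1/3})$, the two theorems combine as follows.

**Corollary 1.** *If in addition $m\le n$ and $\mathcal T\ge m^{1/3}$, the minimax query complexity of (1) is*

$$\Theta\Big(n\,m^{2/3}\,(BL_h)^{1/3}L_f^{2/3}\,\Delta\,\epsilon^{-2}\Big).$$

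Appendix C proves Theorem 2. In units where $L_f$ and $\epsilon$ are constants, the construction works as follows.

1. **Locked chain:** The objective is a chain of order $\mathcal T$ stages. Half of them are locked, and each lock opens only near a hidden key.
2. **Shared keys:** Each key is the average of the gradients of $k$ constraints, each of norm about $\sqrt k$. Finding it takes order $nk$ values.
3. **Reuse:** The constraints form $q\approx m/k$ groups that become active in turn. Between two turns the path covers a distance of order $q$. This lets a convex constraint acquire a fresh gradient of norm $q\sqrt\kappa$.

Equating $\sqrt k$ with $q\sqrt\kappa$ gives $k\approx m^{2/3}\kappa^{1/3}$.

Hidden chains with a bounded input map come from Carmon et al. [17]. Xia and Yuan [7] gate such a chain by a separate estimation task, and Peng et al. [9] spread a hidden direction over the terms of a finite sum. The new ingredient is the reuse of convex constraints in step 3, which produces the exponent $2/3$.

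## 5. CONCLUSION

In the regime of Corollary 1, separately evaluated convex constraints multiply the unconstrained cost $n\mathcal T$ by exactly the order $m^{2/3}\kappa^{1/3}$. A primal-dual method attains this cost under Slater's condition alone. We have not determined the complexity for $\kappa>m$, for $m>n$, or in fixed dimension as $\epsilon\to0$. The lower bound does not cover a complementarity tolerance of order $\epsilon$, or an oracle that returns all $m+1$ values for the price of one.

## A. PROOF OF LEMMA 1

A convex function $\phi$ with an $L$-Lipschitz gradient on $\mathbb R^n$ satisfies [18, Theorem 2.1.5]

$$\|\nabla\phi(x)-\nabla\phi(\bar x)\|^2\le2L\big[\phi(\bar x)-\phi(x)-\langle\nabla\phi(x),\bar x-x\rangle\big],\tag{4}$$

$$\phi((1-\tau)x+\tau\bar x)\le(1-\tau)\Big[\phi(x)-\frac\tau{2L}\|\nabla\phi(x)-\nabla\phi(\bar x)\|^2\Big]+\tau\phi(\bar x).\tag{5}$$

Drop the subscript $z$. Let $x^*$ minimize $P$ on $\mathcal X$, and put $u=(1-\tau)x^*+\tau\bar x$. Fix $s$, write $d=\tilde x^s-x^s$, and let $\mathbb E_s$ denote expectation over the draw of $i$. Define

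$$M_s=\psi(\tilde x^s)+\max_i\big[H_i(x^s)+\langle a_i,d\rangle\big]+\frac{\|d\|^2}{4\eta},$$

$$\ell_s(x)=\sum_i\lambda_i^s\big[H_i(x^s)+\langle\nabla H_i(x^s),x-x^s\rangle\big].$$

The function $\ell_s$ is affine, and $\ell_s\le H$ by convexity.

**Upper bound on $M_s$.** The multiplier $\lambda^s$ attains the maximum in $M_s$. The point $\tilde x^s$ minimizes the $1/\eta$-strongly convex function $\mathcal L_s(\cdot;\lambda^s)$. Hence

$$M_s+\frac{\|d\|^2}{4\eta}+\frac{\|u-\tilde x^s\|^2}{2\eta}\le\mathcal L_s(u;\lambda^s).$$

Nonexpansiveness of the projection and Young's inequality give

$$\frac{\|u-x^{s+1}\|^2}{2\eta}\le\frac{\|u-\tilde x^s\|^2}{2\eta}+\langle\zeta^s,u-x^s\rangle+\frac{\|d\|^2}{4\eta}+\frac{3\eta}2\|\zeta^s\|^2.$$

Add the two inequalities and take expectations. The linear terms in $a_i$ cancel, leaving

$$M_s\le\psi(u)+\ell_s(u)+\frac{3\eta}2\mathbb E_s\|\zeta^s\|^2+\omega D+R_s,\qquad R_s:=\frac{\|u-x^s\|^2-\mathbb E_s\|u-x^{s+1}\|^2}{2\eta}.$$

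By (4), $\mathbb E_s\|\zeta^s\|^2\le4L[H(\bar x)-\ell_s(\bar x)]+8\omega^2$. We also have $6\eta L=\tau$, $12\eta\omega^2\le\omega D$, and $\ell_s(u)\le(1-\tau)H(x^*)+\tau\ell_s(\bar x)$. The terms $\ell_s(\bar x)$ therefore cancel, and convexity of $\psi$ yields

$$M_s\le(1-\tau)P^*+\tau P(\bar x)+2\omega D+R_s.\tag{6}$$

**Lower bound on $M_s$.** For every $i$, convexity and Young's inequality give

$$H_i(\tilde x^s)\le H_i(x^s)+\langle\nabla H_i(\tilde x^s),d\rangle\le H_i(x^s)+\langle a_i,d\rangle+\omega D+\frac{\|d\|^2}{4\eta}+\eta\|\nabla H_i(\tilde x^s)-\nabla H_i(\bar x)\|^2.$$

Since $\tau/(2L)\ge\eta$, inequality (5) absorbs the last term. Maximizing over $i$ and adding $\psi$, we obtain

$$P\big((1-\tau)\tilde x^s+\tau\bar x\big)\le(1-\tau)(M_s+\omega D)+\tau P(\bar x).\tag{7}$$

**Averaging.** Combine (6) and (7), average over $s$, and use convexity of $P$:

$$\mathbb E[P(x^+)-P^*]\le2\tau(P(\bar x)-P^*)+\frac{\|u-x^0\|^2}{2\eta N}+3\omega D.$$

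Here $1/(2\eta N)\le L_f/4$ and $\|u-x^0\|^2\le\|x^*-x^0\|^2+\tau\|\bar x-x^0\|^2$. Strong convexity gives $L_f\|x^*-x^0\|^2\le P(x^0)-P^*$, and the lemma follows. □

## B. PROOFS OF LEMMA 2 AND THEOREM 1

*Proof of Lemma 2.* We have $P_z(z)=F(z)$ and, for $x\in\mathcal X$,

$$\tfrac{L_f}2\|x-z\|^2-\omega D\le P_z(x)-F(x)\le\tfrac{3L_f}2\|x-z\|^2+\omega D.$$

Consider the $q$ steps that share a snapshot, and number them so that $\bar x=z^0$. Put $\beta_t=\mathbb E[F(z^t)-F(z^0)]$. Lemma 1 and $\tau\le1/8$ give

$$\beta_{t+1}\le(1-2\tau)\beta_t-\mathbb E\Big[\frac{\gamma_t}2+\frac{L_f}2\|z^{t+1}-z^t\|^2-4\tau L_f\|z^t-z^0\|^2\Big]+5\omega D.$$

Multiply by $(1-2\tau)^{q-1-t}\in[3/4,1]$ and sum over $t<q$. By the Cauchy–Schwarz inequality,

$$\sum_{t<q}\|z^t-z^0\|^2\le\frac{q^2}2\sum_{t<q}\|z^{t+1}-z^t\|^2.$$

Since $2\tau q^2=1/4\le3/8$, the distance terms can be dropped. Thus $\beta_q\le-\frac38\sum_{t<q}\mathbb E\gamma_t+5q\omega D$.

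Summing over the $T/q$ snapshots proves the lemma, provided $F\ge f^*$ on $\mathcal X$. To see this, let $x\in\mathcal X$ have violation $V=\max_ih_i(x)>0$. The point $x+\frac V{V+\Delta_0}(\hat x-x)$ is feasible, so $f^*\le f(x)+GDV/\Delta_0\le F(x)$. □

*Proof of Theorem 1.* Let $v$ be the point at the end of step 2. Put

$$\gamma=\gamma_{t^*},\qquad\gamma'=P_z(v)-P_z^*+\omega D,\qquad W=L_f\gamma+L\gamma'.$$

By Lemma 1, each call in step 2 halves the expected gap, up to an additive $3\omega D$. Hence $\mathbb E\gamma'\le\mathbb E\gamma/\kappa+7\omega D$. Lemma 2 then gives

$$\mathbb EW\le6L_f\Delta/T+34L\omega D\le\epsilon^2/300.$$

So $W\le\epsilon^2/100$ with probability at least $2/3$. We work on this event.

**Stationarity.** Let $d=x-v$. For every $i$,

$$0\le U_i(x)-H_i(x)\le e:=\tfrac L2\|d\|^2+2\omega D.$$

Comparing $x$ with $v$ in step 4 gives $\frac L2\|d\|^2+P_z(x)-P_z^*\le\gamma'$. By strong convexity of $P_z$, it follows that $\|x-z\|\le\sqrt{\gamma'/L_f}+\sqrt{\gamma/L_f}$.

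In the optimality condition for $x$, replace $\nabla\psi_z(x)$ by $\nabla f(x)$, replace $\nabla U_i(x)$ by $\nabla H_i(x)$, and drop the term $Ld$. The stationarity residual of $(x,y)$ is then at most

$$3L_f\|x-z\|+3L\|d\|+2\omega\le8\sqrt W+2\omega\le0.9\,\epsilon.$$

The same estimates give $e\le3\gamma'\le\epsilon^2/L$ and $e\le(L\|d\|/2+2\omega)D\le\epsilon D$.

**Feasibility and complementarity.** We have $\sum_i\lambda_iU_i(x)=\max_iU_i(x)\ge0$. If $\lambda_0=0$, convexity and the residual bound would give

$$-B\Delta_0\ge\sum_i\lambda_iH_i(x)+\Big\langle\sum_i\lambda_i\nabla H_i(x),\hat x-x\Big\rangle\ge-\epsilon D-(G+0.9\epsilon)D.$$

This contradicts Assumption 2. Hence $\lambda_0>0$ and $\max_iU_i(x)=U_0=0$. It follows that $h(x)\le0$ and $|\langle y,h(x)\rangle|\le e\le\epsilon^2/L_f$.

**Query count.** The objective is queried $T(n+1)$ times. There are at most $T/q+J+1$ Jacobian estimates, each costing $m(n+1)$. Each of the $T+J$ calls of Algorithm 1 costs a further $N(m+n)$ at most. This is $\mathcal O(nm/q)$, because $\kappa q^3\le8\nu$. Since $T\le3600\mathcal T+q$, the stated bounds follow. □

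## C. PROOF OF THEOREM 2

The symbols $q,T,d$ are redefined in this appendix. We first build a normalized instance and rescale it at the end. The absolute constants are fixed in the order $A$ (large), $K\le1$ (small), $\epsilon_0=K/200$, $C_0$ (large), and $C$ (large).

### C.1. Construction

Set

$$q=\max\{4,\lceil(m/\kappa)^{1/3}\rceil\},\qquad k=\lfloor(m-1)/q\rfloor,\qquad\sigma=\sqrt k/q.$$

Then $\sigma^2\le\min\{\kappa,k\}$ and $k=\Theta(m^{2/3}\kappa^{1/3})$. Let $T=2qE\le\mathcal T$, where the integer $E\ge1$ is chosen in Appendix C.4. Let $d_0=\lceil C_0\log(nm)\rceil$.

The variable is $x=(\xi,c,w,s)$. Here $\xi$ has blocks $\xi_0,\dots,\xi_{T-1}\in\mathbb R^{d_0}$, $c$ has $2E+1$ blocks of size $d_0$, $s\in\mathbb R$, and $w\in\mathbb R^d$ takes the remaining coordinates. By (3),

$$d\ge\max\{n/2,\ 4T,\ C_0k\log(nm)\}.$$

**Hidden data.** Draw the following independently.

- Vectors $p_0,\dots,p_{T-1}$, uniform on $\{\pm d_0^{-1/2}\}^{d_0}$.
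- Vectors $e_0,\dots,e_{2E}$ of the same kind, with $e_a$ placed in block $a$ of the $c$-space. They are orthonormal.
- Vectors $b_{t,i}\sim\mathcal N(0,I_d/d)$ for $t\in\mathcal K$ and $1\le i\le k$, with $\mathcal K$ defined next.

Write a stage as $t=aq+\rho$ with $0\le\rho<q$, and call $a=a(t)$ its epoch. Let $\mathcal K$ be the set of stages $t<T$ in even epochs. Let $\mathcal K_\rho\subset\mathcal K$ consist of those with remainder $\rho$. Define

$$v_t=\cos\frac{\pi\rho}{2q}\,e_a+\sin\frac{\pi\rho}{2q}\,e_{a+1}\quad(t<T),\qquad v_T=e_{2E},\qquad u_t=\frac1{\sqrt k}\sum_{i=1}^kb_{t,i}\quad(t\in\mathcal K).$$

The $v_t$ are unit vectors with $4q\|v_{t+1}-v_t\|\le7$. Distinct $j,t\in\mathcal K$ satisfy $\|v_j-v_t\|\ge1/q$. Each family $(v_t)_{t\in\mathcal K_\rho}$ is orthonormal.

**Constraints.** For $0\le\rho<q$ and $1\le i\le k$, let

$$\varphi^0_{\rho,i}(c,w)=\frac12\sum_{t\in\mathcal K_\rho}\big(\langle v_t,c\rangle+\sigma\langle b_{t,i},w\rangle-3q\big)_+^2,\qquad\varphi_*(c)=\frac12(\|c\|-3q)_+^2-1.$$

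We modify $\varphi^0_{\rho,i}$ so that distant queries are uninformative. Put $R=\|(c,w)\|$, $\mu=51\kappa q^2$ and $\varphi^\infty=6\kappa R^2-3\mu$. Let $\vartheta(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Define

$$\varphi_{\rho,i}=\varphi^\infty+\mu\,\vartheta\big((\varphi^0_{\rho,i}-\varphi^\infty)/\mu\big).$$

The index $\iota$ ranges over the pairs $(\rho,i)$ and over $m-qk\ge1$ copies of $*$.

**Objective.** Fix the following maps.

- A smooth radial map $\varpi$ that is the identity on the unit ball and has norm at most $2$. Its first two derivatives are bounded independently of the dimension.
- A smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-1/10]$ and $1$ on $[-1/20,\infty)$.
- $\Lambda(\theta)=9\theta(1-\theta)^9$. On $[0,1]$ it satisfies $0\le\Lambda\le1$ and $\Lambda'\ge-10$, and $\Lambda'>0$ only for $\theta<1/10$.
- $\Upsilon(e)=\sqrt{1+\|e\|^2}-1$.

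Put $\chi_t(w)=\chi(\langle u_t,\varpi(w)\rangle)$ for $t\in\mathcal K$, and $\chi_t=0$ otherwise. Let $Z=\{\theta:1\ge\theta_0\ge\dots\ge\theta_{T-1}\ge0\}$, with the conventions $\theta_{-1}=1$ and $\theta_T=0$. Define

$$\bar c(\theta)=4q\Big[v_0+\sum_t\theta_t(v_{t+1}-v_t)\Big],\qquad\Psi(\theta,w)=\sum_t\big[-\theta_t+\chi_t(w)\Lambda(\theta_t)+15\theta_t(1-\theta_{t-1})\big],$$

$$\Phi(\theta;\xi,c,w)=A\sum_t\|\varpi(\xi_t)-\theta_tp_t\|^2+\Psi(\theta,w)+\Upsilon(c-\bar c(\theta)),\qquad f_0=\min_{\theta\in Z}\Phi.$$

On $Z$, the point $\bar c(\theta)$ is a convex combination of the vectors $4qv_t$, so $\|\bar c(\theta)\|\le4q$. The instance starts at $0$ and is

$$f=f_0-K\varphi_*+\Gamma s,\qquad h_\iota=K\varphi_\iota-\Gamma s,$$

$$\mathcal X=\{\|\xi_t\|\le1\ \forall t,\ \|c\|\le4q,\ \|w\|\le1,\ |s|\le S\}.$$

Let $\mathcal E$ be the event that the matrices with columns $(u_t)_{t\in\mathcal K}$ and $(b_{t,i})_{t\in\mathcal K_\rho}$ all have spectral norm at most $2$, and that

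$$\big|\sqrt k\langle b_{j,i},u_t\rangle-\mathbf 1_{j=t}\big|\le\tfrac12\qquad\text{for all }j,t\in\mathcal K,\ i\le k.\tag{8}$$

**Lemma 3** (Regularity). *We have $\mathbb P(\mathcal E)\ge0.9$. There are an absolute constant $\ell\ge1$ and numbers $\Gamma,S$, independent of the hidden data, such that on $\mathcal E$:*

1. *$\varphi_{\rho,i}=\varphi^0_{\rho,i}$ on $\mathcal X$, with equal gradients, and $\varphi_{\rho,i}=\varphi^\infty$ when $R\ge9q$;*
2. *Assumptions 1 and 2 hold with $L_f=\ell$, $B=9$, $BL_h=\kappa\ell$, $\Delta=4T$ and $\epsilon=\epsilon_0$.*

*Proof.* **Probability.** Each matrix has at most $d/4$ independent $\mathcal N(0,I/d)$ columns, so its norm exceeds $2$ with probability at most $e^{-d/8}$ [19]. The vector $\sqrt k\,b_{j,i}-\mathbf 1_{j=t}u_t$ is centered Gaussian, independent of $u_t$, with covariance at most $(k/d)I$. Also $|\|u_t\|^2-1|\le1/4$ except with probability $2e^{-d/128}$. Each inequality in (8) thus fails with probability $e^{-\Omega(d/k)}$. A union bound finishes the estimate.

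**Constraints.** On $\mathcal E$, the function $\varphi^0_{\rho,i}$ is convex, its gradient is $5\kappa$-Lipschitz, and $0\le\varphi^0_{\rho,i}\le3\kappa R^2$. On $\mathcal X$ we have $R^2\le17q^2$, so $\varphi^0_{\rho,i}-\varphi^\infty\ge\mu$. For $R\ge9q$ this difference is at most $-\mu$. This proves part 1.

The map $(a,b)\mapsto b+\mu\vartheta((a-b)/\mu)$ is convex and nondecreasing in each argument, so $\varphi_{\rho,i}$ is convex. Its gradient has Lipschitz constant at most $12\kappa+(17\kappa\cdot9q)^2/(2\mu)\le250\kappa$.

**Objective.** Since $\sum_t\langle u_t,\varpi(w)\rangle^2\le16$, at most $6400$ indices have $\chi'(\langle u_t,\varpi(w)\rangle)\ne0$. Together with the spectral bound, this shows that the Hessian of $\Psi$ on $Z\times\mathbb R^d$ is bounded by an absolute constant. Take $A\ge96$ larger than that constant.

The Hessian of $\Phi-\Upsilon$ is then bounded by an absolute constant, and its $\theta\theta$-block is at least $AI$. The term $\Upsilon(c-\bar c(\theta))$ is jointly convex. Hence, for an absolute $\ell'$, the function $\Phi+\frac{\ell'}2\|(\xi,c,w)\|^2$ is jointly convex, while $\Phi-\frac{\ell'}2\|(\xi,c,w)\|^2$ is concave for each fixed $\theta$.

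Minimizing over $\theta$ shows that $f_0+\frac{\ell'}2\|\cdot\|^2$ is convex and $f_0-\frac{\ell'}2\|\cdot\|^2$ is concave. Such a function has an $\ell'$-Lipschitz gradient [20, Section 3.3]. Moreover, $\nabla f_0=\nabla_{\xi,c,w}\Phi(\theta;\cdot)$ at a minimizing $\theta$, because $\Phi(\theta;\cdot)$ touches $f_0$ from above. Take $\ell=\max\{\ell'+1,2250\}$.

**Slater's condition and the gap.** Choose $\Gamma\ge1$ to bound the gradient norms of $f_0-K\varphi_*$ and of every $K\varphi_\iota$ on $\mathcal X$, uniformly over $\mathcal E$. Choose $S\ge2$ to exceed, also uniformly, both $1+\max_{\iota,\mathcal X}|\varphi_\iota|$ and the diameter of the $(\xi,c,w)$-part of $\mathcal X$.

Then $G\le2\Gamma$ and $D\le3S$. The point $(0,0,0,S)$ has margin $\Delta_0=\Gamma S$, so $B=9$ is admissible. The origin is feasible and $f(0)\le4q+1$. At feasible points, $f=f_0-h_*\ge f_0\ge-T$. The gap is therefore at most $4T$. □

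### C.2. Location of the Stationary Points

**Lemma 4.** *On $\mathcal E$, suppose $x\in\mathcal X$ and $y\ge0$ have stationarity residual at most $\epsilon_0$, with $\max_\iota h_\iota(x)\le\epsilon_0$ and $|\langle y,h(x)\rangle|\le\epsilon_0$. Then $\langle p_{T-1},\xi_{T-1}\rangle\ge1/2$.*

*Proof.* Let $\theta$ minimize $\Phi$ at $x$.

**Step 1: normalizing the multiplier.** Near-feasibility excludes $s=-S$. Stationarity in $s$ then gives $\|y\|_1\ge1/2$, and complementarity excludes $s=S$. Hence $|\|y\|_1-1|\le\epsilon_0/\Gamma$. With $\lambda=y/\|y\|_1$ in place of $y$, the residual in $(\xi,c,w)$ is at most $2\epsilon_0$, and

$$K\sum_\iota\lambda_\iota\varphi_\iota\ge K\max_\iota\varphi_\iota-3\epsilon_0.\tag{9}$$

A normal vector to a ball at a point $\xi_t$ has nonnegative inner product with $\xi_t-\xi'$ for every $\xi'$ in that ball. Adding it therefore cannot shorten the gradient $2A(\xi_t-\theta_tp_t)$, so

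$$2A\|\xi_t-\theta_tp_t\|\le2\epsilon_0\quad\text{for all }t.\tag{10}$$

**Step 2: $c$ is close to $\bar c(\theta)$.** Let $g_\iota=\nabla_c\varphi_\iota$, and note that $\|c-g_*\|\le3q$. For $\iota=(\rho,i)$, let $\alpha_t$ be the positive parts in $\varphi^0_{\rho,i}$. Then $g_\iota=\sum_t\alpha_tv_t$ and $\varphi_\iota=\frac12\|g_\iota\|^2$. Consequently,

$$\begin{aligned}\langle\nabla_w\varphi_\iota,w\rangle&=\sum_t\alpha_t\big(\alpha_t+3q-\langle v_t,c\rangle\big)\\&\ge\|g_\iota\|^2-\langle g_\iota,g_*\rangle=\tfrac12\|g_\iota-g_*\|^2+\varphi_\iota-\varphi_*-1.\end{aligned}\tag{11}$$

The resulting inequality between the two ends also holds for $\iota=*$.

Since $\chi'$ vanishes on $[-1/20,1/20]$, we have

$$|\langle\nabla_w\Psi,w\rangle|\le20\max\chi'\cdot\sum_t\langle u_t,w\rangle^2\le C_1:=80\max\chi'.$$

Pairing the $w$-residual with $w$ gives $K\sum_\iota\lambda_\iota\langle\nabla_w\varphi_\iota,w\rangle\le C_1+2\epsilon_0$. By (9), (11) and Jensen's inequality,

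$$\Big\|K\sum_\iota\lambda_\iota(g_\iota-g_*)\Big\|^2\le2K(C_1+K+5\epsilon_0)\le10^{-4},$$

where the last inequality is our choice of $K$.

The $c$-residual is the sum of this vector, $\nabla\Upsilon(c-\bar c(\theta))$, and a normal vector. The argument used for (10) gives

$$\|\nabla\Upsilon(c-\bar c(\theta))\|\le1/50,\qquad\text{hence}\qquad\|c-\bar c(\theta)\|\le0.03.\tag{12}$$

**Step 3: the shape of $\theta$.** By (10) and (12), $\partial\Phi/\partial\theta_j$ is within $1/4$ of

$$-1+\chi_j(w)\Lambda'(\theta_j)+15(1-\theta_{j-1})-15\theta_{j+1}.$$

If $\theta_{T-1}=1$, then (10) proves the lemma. Otherwise, let $t$ be the first index with $\theta_t<1$. We derive a contradiction.

Increasing $\theta_t$ is feasible, so $\partial\Phi/\partial\theta_t\ge0$. This forces $\chi_t(w)\Lambda'(\theta_t)>0$. Hence

$$t\in\mathcal K,\qquad\theta_t<1/10,\qquad\langle u_t,w\rangle>-1/10.\tag{13}$$

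Suppose some $j>t$ has $\theta_j>0$, and take the last such $j$. Then $\partial\Phi/\partial\theta_j\ge-11+13.5-0.25>0$, although decreasing $\theta_j$ is feasible. So $\theta_j=0$ for all $j>t$. It follows that $\|c-4qv_t\|\le0.7+0.03\le1$. Also, $\nabla_w\Psi$ is a nonnegative multiple of $u_t$.

**Step 4: the constraints force the lock open.** Put $\alpha=\langle v_t,c\rangle-3q\in[q-1,q]$ and $w'=-u_t/2$. Then $\|w'\|\le1$. Averaging (8) over $i$ gives $\|u_t\|^2\ge1/2$, so $\langle u_t,w'\rangle\le-1/4$.

For $j\in\mathcal K\setminus\{t\}$ and $\delta=\|v_t-v_j\|\ge1/q$, we have

$$\langle v_t-v_j,c\rangle\ge2q\delta^2-\delta\ge1/q.$$

By (8), every argument of a positive part in $\varphi^0_{\rho,i}(c,w')$ is therefore at most $\alpha-1/(4q)$. A positive argument requires $\langle v_j,c\rangle>3q-1/(4q)$. Since $\|c\|\le4q$, orthonormality allows at most one such argument in each constraint. Thus

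$$\varphi_{\rho,i}(c,w')\le\tfrac12\big(\alpha-\tfrac1{4q}\big)^2\le\tfrac12\alpha^2-\tfrac16.$$

From $\|c\|^2\le\langle v_t,c\rangle^2+1$ we get $\|c\|-\langle v_t,c\rangle\le1/(6q)$. Hence $\varphi_*(c)\le\frac12\alpha^2-\frac56$.

At $w$, average over the $k$ constraints whose group contains $t$. Convexity and (13) give

$$\max_\iota\varphi_\iota(c,w)\ge\frac1k\sum_i\frac12\big(\alpha+\sigma\langle b_{t,i},w\rangle\big)_+^2\ge\frac{\alpha^2}2+\frac\alpha q\langle u_t,w\rangle\ge\frac{\alpha^2}2-\frac1{10}.$$

Now pair the $w$-residual with $w-w'$, which has norm at most $2$. The normal vector and $\nabla_w\Psi$ both contribute nonnegatively. By convexity and (9),

$$4\epsilon_0\ge K\sum_\iota\lambda_\iota\big[\varphi_\iota(c,w)-\varphi_\iota(c,w')\big]\ge K/15-3\epsilon_0.$$

This contradicts $\epsilon_0=K/200$. □

### C.3. The Cost of Reaching the Last Stage

**Lemma 5** (Hiding). *Let $t\in\mathcal K$. Suppose a point of $\mathbb R^n$ satisfies $\langle u_t,\varpi(w)\rangle\ge-1/20$ and $\langle p_j,\varpi(\xi_j)\rangle\le1/(2A)$ for all $j\ge t$. Then, at this point, the minimum defining $f_0$ may be restricted to $\theta_t=\dots=\theta_{T-1}=0$. The restricted minimum involves only $p_j,u_j$ for $j<t$ and $v_j$ for $j\le t$.*

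*Proof.* Compare $\theta\in Z$ with its truncation $\theta'$. In $\Phi(\theta)-\Phi(\theta')$, the terms contribute as follows.

- For each $j\ge t$, the quadratic term and $-\theta_j$ together give at least $A\theta_j^2-2\theta_j$.
- The lock at $t$ gives $\Lambda(\theta_t)\ge9\theta_t-81\theta_t^2$.
- For each $j>t$, the coupling gives at least $15\theta_j-15\theta_{j-1}^2$.
- The 1-Lipschitz function $\Upsilon$ gives at least $-7\sum_{j\ge t}\theta_j$.

All other contributions are nonnegative. The total is at least $(A-96)\sum_{j\ge t}\theta_j^2\ge0$. □

**Lemma 6** (Query cost). *Suppose an algorithm makes at most $Q=\lfloor kd|\mathcal K|/64000\rfloor$ queries. With probability at most $1/5$, both $\mathcal E$ holds and the output satisfies $\langle p_{T-1},\varpi(\xi_{T-1})\rangle\ge1/2$.*

*Proof.* Fix the algorithm's random seed. We run it for at most $Q$ queries against a simulator. The simulator accesses the hidden data only by *releasing* whole vectors and by *measuring* inner products $\langle b_{j,i},w\rangle$.

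**The simulator.** Let $\Pi_{j,i}$ project onto the span of the directions along which $b_{j,i}$ has been measured. Put $\hat u_j=k^{-1/2}\sum_i\Pi_{j,i}b_{j,i}$, which is determined by the measurements. Call $j\in\mathcal K$ *solved* from the first time that $\|\hat u_j\|\ge1/80$, and freeze $\hat u_j$ at that time.

The *frontier* $t$ is the first unsolved stage in $\mathcal K$. The simulation stops if there is none. At frontier $t$, the simulator releases $p_j,b_{j,i}$ for $j<t$, and $e_a$ for $a\le a(t)+1$. It answers queries as follows.

- For $f$, it uses the restricted minimum of Lemma 5, which needs only released data.
- For $h_*$, it gives the true value. For $h_{\rho,i}$ with $R\ge9q$, it uses $\varphi^\infty$. Neither needs hidden data.
- For $h_{\rho,i}$ with $R<9q$, it drops the terms of $\varphi^0_{\rho,i}$ from epochs after $a(t)$. At most one remaining term involves an unreleased vector, so at most one measurement is needed.

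Each release or measurement is chosen as a function of the earlier ones. By induction, the unreleased vectors remain independent given the simulator's history. The unreleased $p_j$ and $e_a$ keep their original laws. Each unreleased $b_{j,i}$ has law $\mathcal N(\Pi_{j,i}b_{j,i},(I-\Pi_{j,i})/d)$.

**Some stage stays unsolved.** A measurement changes at most one $\hat u_j$. The change is conditionally centered, with second moment at most $1/(kd)$. At the end of the run, therefore,

$$\mathbb E\sum_{j\in\mathcal K}\|\hat u_j\|^2\le\frac Q{kd}.$$

By Markov's inequality, all stages become solved with probability at most $6400Q/(kd|\mathcal K|)\le1/10$.

**The simulation is accurate.** Call a query point, or the output, *bad* if one of the following holds at the current frontier $t$. Each probability is conditional on the history.

1. $\langle u_t,\varpi(w)\rangle<-1/20$. We have $|\langle\hat u_t,\varpi(w)\rangle|\le1/40$, and the remainder is centered Gaussian with variance at most $4/d$. The probability is at most $e^{-d/12800}$.
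2. $\langle p_j,\varpi(\xi_j)\rangle>1/(2A)$ for some $j\ge t$. By Hoeffding's inequality, each $j$ contributes at most $e^{-d_0/(32A^2)}$.
3. $R<9q$ and $\langle e_a,c\rangle>q$ for some $a\ge a(t)+2$. Each $a$ contributes at most $e^{-d_0/162}$.
4. $R<9q$ and $\sigma\langle b_{j,i},w\rangle>q$ for some $i$ and some $j\in\mathcal K$ with $a(j)>a(t)$. These vectors are unmeasured, so each contributes at most $e^{-d/(162\sigma^2)}$.

There are $\mathcal O(n^3m^2)$ such events over the whole run. For large $C_0$, a bad point therefore occurs with probability at most $1/10$.

Suppose $\mathcal E$ holds, some stage stays unsolved, and no point is bad. A dropped term has $a(j)\ge a(t)+2$, since both epochs are even. Its argument is thus at most $2q+q-3q=0$. By Lemmas 3 and 5, every simulated answer equals the true one, so the simulated and true runs coincide. Their common output is not bad, which gives $\langle p_{T-1},\varpi(\xi_{T-1})\rangle\le1/(2A)<1/2$. □

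### C.4. Rescaling

*Proof of Theorem 2.* Put

$$\alpha_0=\frac{\ell\epsilon^2}{L_f\epsilon_0^2},\qquad\beta_0=\frac{\ell\epsilon}{L_f\epsilon_0},\qquad E=\Big\lfloor\frac\Delta{8q\alpha_0}\Big\rfloor.$$

By (3), we have $E\ge1$, $T\le\mathcal T$ and $T=\Theta(\mathcal T)$. On the set $\beta_0\mathcal X$, take the objective $\alpha_0f(x/\beta_0)$ and the constraints $(9\alpha_0/B)\,h_\iota(x/\beta_0)$.

Here $\alpha_0\ell/\beta_0^2=L_f$, $\alpha_0\epsilon_0/\beta_0=\epsilon$ and $4T\alpha_0\le\Delta$. By Lemma 3, on $\mathcal E$ this instance satisfies Assumptions 1 and 2 with the prescribed parameters. Since $\epsilon^2/L_f\le\alpha_0\epsilon_0$, each of its $\epsilon$-stationary points, divided by $\beta_0$, satisfies the hypotheses of Lemma 4 with the multiplier $9y/B$.

Suppose an algorithm succeeds with probability at least $2/3$ on every admissible instance. By Lemma 4, the event in Lemma 6 then has probability at least $\frac23\cdot0.9>\frac15$. The algorithm must therefore make more than $Q$ queries in the worst case. Finally,

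$$Q+1\ge\frac{kdT}{128000}=\Omega\big(nm^{2/3}\kappa^{1/3}\mathcal T\big).\qquad\square$$
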